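# A Nonmonotone Levenberg–Marquardt Method for Subanalytic Equations without an Error Bound: The Critical Exponent $3-\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2021) proposed a nonmonotone Levenberg–Marquardt method whose parameter contains a weight $\theta\in[0,1]$ and an exponent $\delta\in(0,2]$. They proved superlinear convergence under a local error bound. We analyze the same algorithm without an error bound, for $\theta>0$ and subanalytic equations with a locally Lipschitz Jacobian. This class contains all real analytic systems. If $\delta<3-\sqrt3$, every bounded sequence of iterates converges to a single stationary point. Moreover, every start close enough to a solution leads to a solution, with an explicit rate for the residual. If $3-\sqrt3<\delta\le2$, there is a semialgebraic system in this class for which bounded iterates accumulate on a whole circle. Both results hold for every memory length.

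## 1. Introduction

We study the system of nonlinear equations
$$F(x)=0,\tag{1}$$
where $F:\mathbf R^n\to\mathbf R^m$ has a continuous Jacobian $J$. The solution set is $X^*$, and norms are Euclidean. At an iterate $x_k$ we write $F_k$, $J_k$, $f_k=\|F_k\|$ and $g_k=J_k^TF_k$.

The Levenberg–Marquardt (LM) method [1, 2] regularizes the Newton step by a parameter $\lambda_k>0$:
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k.\tag{2}$$
Its classical theory rests on the local error bound $\|F(x)\|\ge c\operatorname{dist}(x,X^*)$. Under this condition, Yamashita and Fukushima [3] obtained quadratic convergence for $\lambda_k=f_k^2$, and Fan and Yuan [4] for $\lambda_k=f_k^\delta$ with $\delta\in[1,2]$. Building on Ma and Jiang [5] and Amini et al. [6], Wu et al. [7] chose
$$\lambda_k=\mu_k\left(\theta\frac{f_k^\delta}{1+f_k^\delta}+(1-\theta)\frac{\|g_k\|^\delta}{1+\|g_k\|^\delta}\right).\tag{3}$$
They test steps by the nonmonotone rule of Grippo et al. [8]. For a memory length $N\ge1$, set
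$$w_k=\max_{0\le i\le\min\{N,k\}}f_{k-i},\qquad W_k=w_k^2,\qquad P_k=f_k^2-\|F_k+J_kd_k\|^2.$$
The monotone and nonmonotone ratios are
$$r_k=\frac{f_k^2-\|F(x_k+d_k)\|^2}{P_k},\qquad \bar r_k=\frac{W_k-\|F(x_k+d_k)\|^2}{P_k}\ge r_k.$$
The main theorem of [7] gives convergence of order $\min\{1+\delta,2\}$ under the local error bound.

That bound already fails for $F(x)=x^2$. Hölderian error bounds with sufficiently large exponents are treated in [9–11]. Ahookhosh et al. [10] also prove local convergence under the Łojasiewicz gradient inequality, but the exponent in their LM parameter must lie below a bound that depends on the Łojasiewicz exponent. For nonmonotone globalizations, [11, 12] give stationarity and complexity results. Qian et al. [13] and Liu et al. [14] prove convergence of the iterates for abstract methods using the rule of [8]. They need a sufficient decrease condition with a fixed coefficient, whereas the natural coefficient $\lambda_k$ here degenerates at a solution.

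We remove the error bound without changing the algorithm of [7]. For subanalytic $F$ with locally Lipschitz $J$ and $\theta>0$, bounded iterates converge whenever
$$\delta<3-\sqrt3\approx1.268,$$
however degenerate the solutions are. No larger constant is possible in this class. In particular, the two exponents tested in [7], $\delta=1$ and $\delta=2$, lie on opposite sides of the threshold.

The main tool is the inequality
$$\|x_K-x_0\|^p\le C\sum_{k<K}\left(f_k^2/\lambda_k\right)^{p/2},\qquad 1\le p<2.$$
For subanalytic $F$ it holds for all sequences of LM steps in a fixed ball, with arbitrary $\lambda_k>0$. The case $p=1$ is just a bound on the path length, and we need $p$ close to $2$. The proof combines Lipschitz stratifications [15–17] with Young's estimate for Riemann sums [18]. Stratifications were used earlier by Lai and Song [19] to bound the diameter of subgradient sequences.

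Section 2 states the algorithm and treats limits with nonzero residual. Section 3 proves the inequality above and the main theorem. Section 4 contains the counterexample, and Section 5 concludes.

## 2. The Algorithm and Global Convergence

The following is the algorithm of [7] with stopping tolerance zero.

**Algorithm 1.** Choose $x_0$, $N\ge1$, $\mu_0\ge\mu_{\min}>0$, $0<p_0<p_1<p_2<1$, $\theta$ and $\delta$. For $k=0,1,\dots$:

*Step 1.* Stop if $g_k=0$. Otherwise compute $\lambda_k$ from (3) and $d_k$ from (2).

*Step 2.* If $\bar r_k\ge p_0$, call $k$ *successful* and put $x_{k+1}=x_k+d_k$. Otherwise put $x_{k+1}=x_k$.

*Step 3.* Put $\mu_{k+1}=4\mu_k$ if $\bar r_k<p_1$, put $\mu_{k+1}=\max\{\mu_k/4,\mu_{\min}\}$ if $\bar r_k>p_2$, and put $\mu_{k+1}=\mu_k$ otherwise.

After a stop we keep $x_k$ and $\mu_k$ constant, put $d_k=0$, and regard all later indices as unsuccessful.

**Assumption 1.**

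(a) $J$ is locally Lipschitz continuous, and the graph of $F$ is subanalytic.

(b) $0<\theta\le1$ and $0<\delta<2$.

This assumption is in force in Sections 2 and 3. Analytic and semialgebraic maps have subanalytic graphs. On a closed ball, $F$ and $J$ are definable in the o-minimal structure $\mathbf R_{\rm an}$. We use four standard facts [20–22].

* **(S1)** If $y$ lies in the closure of a subanalytic set $E$, there is an analytic arc $\pi$ with $\pi(0)=y$ and $\pi(\tau)\in E$ for small $\tau>0$.
* **(S2)** Let $u_1,u_2$ be continuous subanalytic functions on a compact set. If $u_2=0$ implies $u_1=0$, then $|u_1|\le C|u_2|^\epsilon$ for some $C,\epsilon>0$.
* **(S3)** Near any point $\bar x$ we have $\|J(x)^TF(x)\|\ge c\,\big|\|F(x)\|^2-\|F(\bar x)\|^2\big|^{\vartheta}$ for some $c>0$ and $\vartheta\in[1/2,1)$.
* **(S4)** Let a set $Y$ and a linear form $\phi$ vary in a bounded subanalytic family. Then $\phi(Y)$ is a union of a uniformly bounded number of points and open intervals. On each interval, $\phi$ has a $C^1$ right inverse with values in $Y$ and monotone coordinates. This follows from definable choice and cell decomposition.

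**Lemma 1.** *Let $\psi_k(s)=\|F_k+J_ks\|^2+\lambda_k\|s\|^2$ and $h_k=f_k^2/\lambda_k$. Then*
$$2\lambda_k\|d_k\|^2\le P_k\le f_k^2,\qquad \|d_k\|^2\le h_k,\qquad P_k\ge f_k^2-\psi_k(s)\quad\text{for all }s.\tag{4}$$
*If $J$ is $L$-Lipschitz on $[x_k,x_k+d_k]$, then*
$$\|F(x_k+d_k)\|\le f_k+\frac L2\|d_k\|^2,\qquad |r_k-1|\le\frac{Lf_k}{2\lambda_k}+\Big(\frac{Lf_k}{4\lambda_k}\Big)^2.\tag{5}$$

*Proof.* The step $d_k$ minimizes $\psi_k$, and (2) gives $P_k=\|J_kd_k\|^2+2\lambda_k\|d_k\|^2$. This proves (4) and $\|F_k+J_kd_k\|\le f_k$. The Taylor remainder has norm at most $L\|d_k\|^2/2$. This gives the first part of (5) and
$$|r_k-1|P_k\le Lf_k\|d_k\|^2+L^2\|d_k\|^4/4.$$
Now apply (4). □

Since $f_{k+1}\le w_k$, the sequence $w_k$ is nonincreasing. Given a closed ball $B$, call $k$ *admissible* if $x_i$ and $x_i+d_i$ lie in $B$ for all $i\le k+N$. The letters $c,C$ denote positive constants depending on $F$, $B$, the parameters, and an upper bound for $f_0$. In statements about large $k$ they may also depend on the sequence.

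Put $H_k=w_k^{2-\delta}/\mu_k$. Because $\theta>0$ and $f_k\le f_0$,
$$\lambda_k\ge c\mu_kf_k^\delta,\qquad \|d_k\|^2\le h_k\le CH_k\le Cw_k^{2-\delta},\qquad \|d_k\|^2\le CP_k^{1-\delta/2},\tag{6}$$
with constants independent of $B$. The last inequality uses $f_k^\delta\ge P_k^{\delta/2}$. If $x_k\in B$, we also have $\lambda_k\le C\mu_kf_k^\delta$. If the sequence is bounded, (6) shows that every index is admissible for a large enough ball.

**Lemma 2.** *If $k$ is admissible, then $\mu_kw_k^{\max\{\delta-1,0\}}\le C$.*

*Proof.* Let $i<k$ and $c_1=\sqrt{1-p_1}/2$. We show that $\bar r_i\ge p_1$ if $H_i/w_i$ is small enough.

If $f_i\ge c_1w_i$, then $f_i/\lambda_i=h_i/f_i\le CH_i/w_i$, and (5) gives $r_i\ge p_1$. If $f_i<c_1w_i$, then (5) and (6) give $\|F(x_i+d_i)\|\le2c_1w_i$. Hence $\bar r_i\ge p_1W_i/P_i\ge p_1$.

So $\mu_i$ can increase only when $\mu_i\le Cw_i^{1-\delta}$. The claim follows by induction, since $w_i$ is nonincreasing. □

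We first treat nonzero limiting residuals. There $\lambda_k$ stays away from zero, and the method of [8, 13, 14] applies.

**Theorem 1.** *Under Assumption 1, if $\{x_k\}$ is bounded and $W_\infty=\lim W_k>0$, then $x_k$ converges to a point $\bar x$ with $J(\bar x)^TF(\bar x)=0$.*

*Proof.* We may assume that the algorithm does not stop. Put $D_k=W_k-W_{k+N+1}$, so $D_k\to0$. For a given $k$, choose $l\in[k+1,k+N+1]$ with $f_l=w_{k+N+1}$. Put $a_i=W_k-f_i^2\ge0$ for $k\le i\le l$. Then $a_l=D_k$, and $a_i=a_{i+1}$ if $i$ is unsuccessful. If $i$ is successful, then
$$p_0P_i\le a_{i+1},\qquad a_i=a_{i+1}-r_iP_i\le a_{i+1}+C\|d_i\|.\tag{7}$$
By (6) and backward induction over at most $N+1$ steps, $W_k-f_k^2\to0$.

Hence $f_k^2\to W_\infty$. By (6) and Lemma 2, $\lambda_k$ eventually lies between two positive constants. Then $|r_k|\le C$ by (5), so (7) gives $a_i\le Ca_{i+1}$. For large successful $k$ we obtain
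$$W_k-f_k^2\le CD_k,\qquad c\|g_k\|^2\le\|d_k\|^2\le CP_k\le CD_k.$$

The set $\{x\in B:\|F(x)\|^2=W_\infty\}$ is compact. So (S3) gives $\|g_k\|\ge c|f_k^2-W_\infty|^\vartheta$ for large $k$, with one $\vartheta\in[1/2,1)$. Put $e_k=W_k-W_\infty$. For large successful $k$ it follows that $e_k\le CD_k^{1/(2\vartheta)}$, and therefore
$$\|d_k\|\le CD_k^{1/2}\le CD_ke_k^{-\vartheta}\le C\big(e_k^{1-\vartheta}-e_{k+N+1}^{1-\vartheta}\big).$$
The right side is summable, so $x_k$ converges. Since $\mu_k$ is bounded, infinitely many indices are successful, and $g_k\to0$ along them. □

## 3. Local Convergence

**Definition 1.** A *stratification* of a compact subanalytic set $Z$ of dimension $n$ is a chain of closed subanalytic sets
$$\varnothing=S_{-1}\subset S_0\subset\dots\subset S_n=Z$$
in which each $S_j\setminus S_{j-1}$ is empty or a smooth $j$-dimensional submanifold. The components of these manifolds are the *strata*. We write $T_q$ for the tangent space at $q$ of the stratum through $q$. A vector field $V$ is *tangent* if $V(q)\in T_q$ throughout its domain.

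We use the existence of Lipschitz stratifications, introduced by Mostowski [15] and constructed for subanalytic sets by Parusiński [16]; see also [17]. The result is as follows. Given finitely many compact subanalytic subsets of $Z$, there are a stratification for which each subset is a union of strata and a constant $C$ with this extension property:

> If $S_{j-1}\subset Y\subset S_j$, every tangent field on $Y$ with Lipschitz constant $L$ and norm at most $K$ extends to a tangent field on $S_j$ with Lipschitz constant $C(K+L)$.

Fix a closed ball $B$. Put $z(x)=(x,F(x))$, and let $\Lambda\ge1$ be a Lipschitz constant of $z$ on $B$. Apply the result to
$$Z=z(B)\cup(B\times\{0\})\subset\mathbf R^{n+m},$$
with $z(B)$ and $B\times\{0\}$ as the given subsets.

Prescribe the value $0$ on $S_{j-1}$ and the value $v$ at $q$, and extend successively to $S_j,\dots,S_n$. With the convention $\operatorname{dist}(q,\varnothing)=\infty$, this gives:

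**(E)** *If $0<r\le\operatorname{diam}B$, $q\in S_j$, $\operatorname{dist}(q,S_{j-1})\ge r/4$ and $v\in T_q$, then some tangent field $V$ on $Z$ satisfies $V(q)=v$ and $\operatorname{Lip}V\le C\|v\|/r$.*

The next lemma says that LM steps are almost orthogonal to tangent fields.

**Lemma 3.** *Let $V$ be a Lipschitz tangent field on $Z$, and let $X(x)$ consist of the first $n$ components of $V(z(x))$. Then $\operatorname{Lip}X\le\Lambda\operatorname{Lip}V$. For $x_k\in B$ and any $\lambda_k>0$,*
$$|\langle X(x_k),d_k\rangle|\le h_k\operatorname{Lip}V.$$

*Proof.* The Lipschitz bound is immediate. The stratum through $z(x)$ lies in the graph of $F$, so $V(z(x))=(X(x),J(x)X(x))$. The stratum through $(x,0)$ lies in $B\times\{0\}$, so the last $m$ components of $V(x,0)$ vanish. Therefore
$$\|J(x)X(x)\|\le\|F(x)\|\operatorname{Lip}V.$$
Now use $\lambda_kd_k=-J_k^T(F_k+J_kd_k)$ and $\|F_k+J_kd_k\|\le f_k$. □

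In contrast, a chain that stays close to $S_j$ and away from $S_{j-1}$ moves almost tangentially.

**Lemma 4.** *Let $0<\eta\le\ell\le r/4$ and $r\le\operatorname{diam}B$. Suppose that $y_0,\dots,y_K\in Z$ satisfy $\operatorname{dist}(y_0,S_{j-1})\ge r$ and, for all $i$,*
$$\|y_{i+1}-y_i\|\le\eta,\qquad\operatorname{dist}(y_i,S_j)\le\eta,\qquad\|y_i-y_0\|\le\ell.$$
*If $q\in S_j$ is nearest to $y_0$, then $\operatorname{dist}(y_K-y_0,T_q)\le C(\eta+\ell^2/r)$.*

*Proof.* Let $Y=\{q'\in S_j:\|q'-y_0\|<3\ell\}$. Its points are at distance at least $r/4$ from $S_{j-1}$. Fix a unit vector $u\perp T_q$ and put $\phi=\langle u,\cdot\rangle$. For $q'\in Y$ and $v\in T_{q'}$, apply (E) at $q'$. Since $\phi(V(q))=0$,
$$|\phi(v)|=|\phi(V(q')-V(q))|\le C\|v\|\ell/r.$$

Let $\pi$ be one of the right inverses given by (S4). Its coordinates are monotone, so its length is at most $C\ell$. Also $1=\phi(\pi')\le C\|\pi'\|\ell/r$. Hence its interval of definition has length at most $C\ell^2/r$.

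The $2\eta$-neighborhood of $\phi(Y)$ thus has measure at most $C(\eta+\ell^2/r)$. By the hypotheses on the $y_i$, it contains the segment from $\phi(y_0)$ to $\phi(y_K)$. Since $u$ was arbitrary, the lemma follows. □

**Lemma 5** (Young [18])**.** *Let $1\le p<2$, $\omega_k\ge0$ and $\omega(i,l)=\sum_{i\le k<l}\omega_k$. Suppose that $\|x_l-x_i\|\le\omega(i,l)^{1/p}$ for all $i<l$. Then every Lipschitz map $X$ satisfies*
$$\Big|\sum_{i\le k<l}\langle X(x_k),x_{k+1}-x_k\rangle-\langle X(x_i),x_l-x_i\rangle\Big|\le C_p\,\omega(i,l)^{2/p}\operatorname{Lip}X.$$

*Proof.* A partition of $[i,l]$ into $R\ge2$ intervals has consecutive points $k_1<k_2<k_3$ with $\omega(k_1,k_3)\le2\omega(i,l)/(R-1)$. Deleting $k_2$ changes its Riemann sum by
$$|\langle X(x_{k_2})-X(x_{k_1}),x_{k_3}-x_{k_2}\rangle|\le\omega(k_1,k_3)^{2/p}\operatorname{Lip}X.$$
Delete the interior points one at a time, and use $\sum_{R\ge2}(R-1)^{-2/p}<\infty$. □

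These three lemmas yield the key estimate. It involves no acceptance test.

**Lemma 6.** *For $1\le p<2$ there is $C=C(F,B,p)$ with the following property. If $x_0,\dots,x_K\in B$ and $x_{k+1}=x_k+d_k$, where $d_k$ is given by (2) with arbitrary $\lambda_k>0$, then*
$$\|x_K-x_0\|^p\le C\sum_{k<K}h_k^{p/2}.$$

*Proof.* Delete the zero steps and put
$$M=\max_{i<l}\ \|x_l-x_i\|\Big(\sum_{i\le k<l}h_k^{p/2}\Big)^{-1/p}.$$
We shall choose $1=\beta_{-1}>\beta_0>\dots>\beta_n>0$, depending only on $F,B,p$, and prove $M\le\Lambda/\beta_n$. Suppose instead that $M>\Lambda/\beta_n$.

*Normalization.* Passing to a subchain, we may assume that $(i,l)=(0,K)$ attains the maximum. Put $\omega_k=M^ph_k^{p/2}$ and $\rho=\|x_K-x_0\|$. Then $\omega(0,K)=\rho^p$, and Lemma 5 applies. By (4), the points $z_k=z(x_k)$ satisfy
$$\|z_{k+1}-z_k\|\le\Lambda\rho/M\le\beta_n\rho.$$
Since $M\ge1$ and $p<2$, we have $\sum_{i\le k<l}h_k\le\omega(i,l)^{2/p}$. So Lemmas 3 and 5 give, for every Lipschitz tangent field $V$,
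$$|\langle X(x_i),x_l-x_i\rangle|\le C\,\omega(i,l)^{2/p}\operatorname{Lip}V.\tag{8}$$

*Choice of a dimension.* Let $j\ge0$ be least such that $\operatorname{dist}(z_k,S_j)\le\beta_j\rho$ for all $k$. It exists because $S_n=Z$. Put $\eta=\beta_j\rho$ and $r=\beta_{j-1}\rho/2$. For an integer $R=R_j$ chosen below, put $\ell=\Lambda\rho R^{-1/p}$. Our choices will ensure $\eta\le\ell\le r/4$.

By minimality, $\operatorname{dist}(z_a,S_{j-1})>2r$ for some index $a$. One of $x_0,x_K$ is at distance at least $\rho/2\ge r$ from $x_a$. Move from $a$ toward that end, and stop at the first index $b$ with
$$\|x_b-x_a\|\ge r/(2\Lambda).\tag{9}$$
For all $k$ from $a$ to $b$ we have $\|z_k-z_a\|\le r/2+\eta\le r$. Hence $\operatorname{dist}(z_k,S_{j-1})\ge r$.

Split the steps between $a$ and $b$ into at most $2R$ consecutive blocks, each of which is a single step or has weight $\omega\le\rho^p/R$. To do this, cut the cumulative weight at the multiples of $\rho^p/R$ and isolate the steps that straddle a cut.

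*Displacement of a block.* Let $[i,l]$ be a block of weight at most $\rho^p/R$. Write
$$\Delta x=x_l-x_i,\qquad\Delta z=z_l-z_i,\qquad E=\eta+\ell^2/r.$$
Lemma 4 applies to $z_i,\dots,z_l$. Let $q\in S_j$ be nearest to $z_i$, and let $v$ be the projection of $\Delta z$ onto $T_q$. Then $\|v-\Delta z\|\le CE$ and $\|v\|\le\Lambda\|\Delta x\|\le\ell$.

Take $V$ from (E) with $V(q)=v$. Then $\|V(z_i)-v\|\le C\ell\eta/r\le CE$, so $\|X(x_i)-\Delta x\|\le CE$. By (8),
$$\|\Delta x\|^2\le|\langle X(x_i),\Delta x\rangle|+CE\|\Delta x\|\le C\ell^2\frac{\|\Delta x\|}{r}+CE\|\Delta x\|.$$
Thus $\|\Delta x\|\le CE$. The same bound holds for a single step, whose length is at most $\eta$.

*Contradiction.* Summing over the blocks and using (9), we get
$$\beta_{j-1}\le C_*\big(R_j\beta_j+R_j^{1-2/p}/\beta_{j-1}\big),\tag{10}$$
where $C_*$ depends only on $F,B,p$. Given $\beta_{j-1}$, choose $R_j$ so large that
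$$\Lambda R_j^{-1/p}\le\beta_{j-1}/8,\qquad C_*R_j^{1-2/p}<\beta_{j-1}^2/2.$$
This is possible because $p<2$. Then choose $\beta_j\le\Lambda R_j^{-1/p}$ with $C_*R_j\beta_j<\beta_{j-1}/2$. These choices give $\eta\le\ell\le r/4$ and contradict (10). □

To apply Lemma 6, we need lower bounds on the progress of the algorithm. Part (a) below adapts the arc argument behind the Bochnak–Łojasiewicz inequality [23].

**Lemma 7.**

(a) *There are $\epsilon>0$ and $\bar w\in(0,1]$ such that, if $x_k\in B$ and $0<f_k\le\bar w$, then*
$$P_k\ge cf_k^2\min\{1,f_k^{2-2\epsilon}/\lambda_k\}.$$

(b) *Let $\bar x\in X^*$ and $\sigma\in(0,1]$ satisfy*
$$\|J(x)^TF(x)\|\ge c\|F(x)\|^{2-\sigma}\quad\text{near }\bar x.\tag{11}$$
*If $x_k\notin X^*$ is close enough to $\bar x$, then*
$$P_k\ge cf_k^2\min\{1,f_k^{2-2\sigma}/(\lambda_k+f_k)\}.$$

*Proof.* We omit the index $k$.

(a) On $B$ put $\Xi=0$ where $F=0$, and elsewhere put
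$$\Xi=\min_s\big\{\|F+Js\|^2/f^2+\|s\|^2\big\}=F^T(JJ^T+f^2I)^{-1}F.$$
This function is bounded and subanalytic, and it is continuous where $F\ne0$.

Suppose that it is discontinuous at a zero of $F$. Apply (S1) to $\{z(x):x\in B,\ \Xi(x)\ge c_0\}$ for a suitable $c_0>0$. We obtain an analytic arc $\pi$, starting at that zero, such that $F\circ\pi$ is analytic and $\Xi(\pi(\tau))\ge c_0$ for small $\tau>0$. Write $F(\pi(\tau))=\tau^av+O(\tau^{a+1})$ with $v\ne0$ and $a\ge1$. For $s=-\tau\pi'(\tau)/a$ we have $s=O(\tau)$ and $F+Js=O(\tau^{a+1})$. Hence $\Xi(\pi(\tau))\to0$, a contradiction.

Now (S2) gives $\Xi\le Cf^{2\epsilon}$. For small $f$ there is thus an $s$ with $\|s\|\le Cf^\epsilon$ and $\|F+Js\|\le f/2$. For $t\in[0,1]$ we have $\|F+tJs\|\le(1-t/2)f$, so (4) gives
$$P\ge\tfrac34tf^2-C\lambda t^2f^{2\epsilon}.$$
Take $t=c\min\{1,f^{2-2\epsilon}/\lambda\}$ with $c$ small.

(b) Take a closed ball about $\bar x$ on which (11) holds and $J$ is $L$-Lipschitz, with $L>0$. Put $\chi=2\lambda+4Lf$. Let $y$ minimize $\|F(y)\|^2+\chi\|y-x\|^2$ on this ball, and put $t=\|y-x\|$. Then
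$$\|F(y)\|^2+\chi t^2\le f^2,\qquad t^2\le f/(4L).$$
For $x$ near $\bar x$ the point $y$ is therefore interior, and $\|J(y)^TF(y)\|=\chi t$. Moreover,
$$\psi(y-x)\le(\|F(y)\|+Lt^2/2)^2+\lambda t^2\le\|F(y)\|^2+\chi t^2/2.$$
By (4), $2P\ge\max\{f^2-\|F(y)\|^2,\ \chi t^2\}$. If $\|F(y)\|\le f/2$, then $P\ge3f^2/8$. Otherwise (11) at $y$ gives $P\ge cf^{4-2\sigma}/\chi$. □

**Lemma 8.** *Put $\beta=2(\delta-1)/(2-\delta)$ and $\gamma_k=1-W_{k+N+1}/W_k$. If $k$ is successful and admissible, at least one of the following holds:*

(a) *$\gamma_k\ge c\min\{1,w_k^\beta\}$;*

(b) *some successful $i\in[k,k+N]$ satisfies $w_k/4\le f_i\le w_k$ and $\gamma_k\ge p_0P_i/W_k$.*

*Proof.* Choose $l\in[k+1,k+N+1]$ with $f_l=w_{k+N+1}$. Let $i$ be the last successful index below $l$. Then $i\ge k$ and $f_{i+1}=f_l$, so
$$\gamma_kW_k\ge W_i-f_{i+1}^2\ge p_0P_i.$$
If $f_i\ge w_k/4$, we have (b). If $f_l\le w_k/2$, then $\gamma_k\ge3/4$. In the remaining case, (5) gives $\|d_i\|^2\ge w_k/(2L)$. Then (6) gives $P_i\ge cw_k^{2/(2-\delta)}$, and so $\gamma_k\ge cw_k^\beta$. □

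We can now prove the main result. By (S3), inequality (11) holds at every solution for some $\sigma\in(0,1]$.

**Theorem 2.** *Let $F$ be subanalytic with a locally Lipschitz Jacobian. Run Algorithm 1 with $\theta\in(0,1]$, $0<\delta<3-\sqrt3$ and any $N\ge1$.*

(i) *If $\{x_k\}$ is bounded, it converges to a point $\bar x$ with $J(\bar x)^TF(\bar x)=0$.*

(ii) *Let $U$ be a neighborhood of $x^*\in X^*$. If $x_0$ is close enough to $x^*$, the iterates stay in $U$ and converge to a solution.*

(iii) *Suppose that $x_k\to\bar x\in X^*$. Let $\sigma$ satisfy (11), and put*
$$\alpha=\max\Big\{2-2\sigma-\min\{\delta,1\},\ \frac{2(\delta-1)}{2-\delta}\Big\}.$$
*If $\alpha>0$, then $f_k\le w_k=O(k^{-1/\alpha})$. If $\alpha\le0$, then $w_k\to0$ R-linearly. In both cases $\|x_k-\bar x\|=O(w_k^\nu)$ for some $\nu>0$.*

*Proof.* Fix a ball $B$. The restriction on $\delta$ means exactly that
$$2-\delta-\beta=\frac{\delta^2-6\delta+6}{2-\delta}>0.$$
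Put $\kappa=\min\{2\epsilon,\ 2-\delta,\ 2-\delta-\beta\}\in(0,2)$ and $p=2-\kappa/2$.

Let $k$ be successful and admissible, with $w_k\le\bar w$. In case (b) of Lemma 8 we have $\mu_i\le4^N\mu_k$, so $\lambda_i\le C\mu_kw_k^\delta$. Lemma 7(a) then gives $\gamma_k\ge c\min\{1,w_k^{-2\epsilon}H_k\}$. Since $H_k\le Cw_k^{2-\delta}$, both cases of Lemma 8 yield
$$\gamma_k\ge cw_k^{-\kappa}H_k.$$
Lemma 2 gives $H_k\ge cw_k^2$. Using (6) and concavity, we obtain
$$h_k^{p/2}\le CH_k^{1-\kappa/4}\le CH_kw_k^{-\kappa/2}\le C\gamma_kW_k^{\kappa/4}\le C\big(W_k^{\kappa/4}-W_{k+N+1}^{\kappa/4}\big).$$
Sum this bound and apply Lemma 6 to the successful steps. With $\nu=\kappa/(2p)$,
$$\|x_l-x_k\|\le Cw_k^\nu\quad\text{if }k<l,\ w_k\le\bar w,\text{ and }l-1\text{ is admissible}.\tag{12}$$

(i) Choose $B$ so that all indices are admissible. If $w_k\to0$, then (12) shows that $\{x_k\}$ is a Cauchy sequence, and its limit solves (1). Otherwise Theorem 1 applies.

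(ii) Choose a closed ball $B'\subset U$ about $x^*$ on which an inequality (11) holds. Let $B$ be the concentric ball of twice the radius. If $f_0$ is small, (6) shows that $k$ is admissible whenever $x_0,\dots,x_k\in B'$. Then (12) gives $\|x_{k+1}-x_0\|\le Cf_0^\nu$. For $x_0$ near $x^*$, induction keeps all iterates in $B'$. They converge to a stationary point by (i), and this point is a solution by (11).

(iii) We may assume that the algorithm does not stop. The last assertion follows from (12).

In case (b) of Lemma 8, Lemma 2 gives $\lambda_i+f_i\le Cw_k^{\min\{\delta,1\}}$. Put $\alpha_+=\max\{\alpha,0\}$. By Lemmas 7(b) and 8, $\gamma_k\ge cw_k^{\alpha_+}$ for all large successful $k$. With
$$\Psi(t)=\int_t^{W_0}u^{-1-\alpha_+/2}\,du,$$
each such $k$ satisfies $\Psi(W_{k+N+1})-\Psi(W_k)\ge c$. Hence the number $n_k$ of successful indices below $k$ is at most $C+C\Psi(W_k)$.

An unsuccessful iteration multiplies $\mu$ by $4$, and a successful one divides it by at most $4$. By Lemma 2, for large $k$,
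$$k\le2n_k+\log_4(\mu_k/\mu_0)\le C\big(1+\Psi(W_k)+\log(1/w_k)\big).$$
The right side is $O(w_k^{-\alpha})$ if $\alpha>0$, and $O(\log(1/w_k))$ otherwise. □

If the error bound happens to hold at the limit, [7, Theorem 2] gives the order $\min\{1+\delta,2\}$. Without it, the exponent in (iii) cannot be improved in general for $\delta\le1$. Take $F(x)=x^q$ with $x_0>0$ and an integer $q\ge2$ such that $\alpha=2-2/q-\delta>0$; here $\sigma=1/q$. Then
$$0\le x_k-x_{k+1}\le\min\{x_k/q,\ Cx_k^{1+q\alpha}\}.$$
So $x_k^{-q\alpha}$ grows at most linearly, and $f_k\ge ck^{-1/\alpha}$.

## 4. Sharpness of the Exponent

We now show that the constant $3-\sqrt3$ cannot be increased. In the example the residual alternates between high and low values. The high values decrease just fast enough for the nonmonotone test, and each step from a high point causes a small rotation.

**Theorem 3.** *Let $\theta\in(0,1]$ and $3-\sqrt3<\delta\le2$, and fix any $N\ge1$ and any permitted $\mu_0,\mu_{\min},p_0,p_1,p_2$. There are a semialgebraic map $F:\mathbf R^4\to\mathbf R^4$ with a locally Lipschitz Jacobian and a starting point such that the iterates of Algorithm 1 are bounded and accumulate at every point of a circle of solutions.*

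*Proof.* Assume first that $\mu_0=\mu_{\min}$. Since $(2-\delta)(4-\delta)<2$, there are positive integers $q=2M$ and $a$ with
$$q(\delta-1)\ge7,\qquad a(2-\delta)\le q-4,\qquad 2a\ge q(4-\delta)+5.\tag{13}$$

*The map.* Use coordinates $(t,v,s)\in\mathbf R\times\mathbf R\times\mathbf C$, and put $\xi=v/t^M$ for $t>0$. Let $\chi$ be a piecewise polynomial $C^2$ function equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac12,\frac12]$. Let $u:\mathbf C\to\mathbf C$ be semialgebraic and $C^2$, with $u(s)=s/|s|$ for $|s|\ge\frac12$. Put
$$\zeta=1+(1+\mathrm i)/q,\qquad b=1+\zeta(\xi-1).$$
Define $F=0$ for $t\le0$, and for $t>0$ define
$$F=\chi(\xi)\big(t^a(1-\xi),\,0,\,0\big)+\chi(\xi-1)\big(t^q\xi,\ t^{q+3},\ t^{q+2}b\,u(s)\big).$$
Each differentiation costs at most a factor $t^{-M}$, and $a>q=2M$. On bounded sets the first derivatives are therefore $O(t^M)$ and the second derivatives are bounded. Thus $J$ is locally Lipschitz.

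Consider small $t>0$ and $1\le|s|\le2$. Call a point *high* if $|\xi-1|\le t^3$, and *low* if $|\xi|\le t^3$. We compute the steps with $\mu=\mu_{\min}$, so that $\lambda\asymp f^\delta$. Near $\xi=1$ and near $\xi=0$, each of $f$ and $\|g\|$ is a power of $t$ times a function of $(t,\xi)$ that is smooth and positive up to $t=0$. Hence $\log\lambda$ has bounded derivatives with respect to $(\log t,\xi)$.

*The step from a high point.* Put
$$A=t^{2q+4}/\lambda\asymp t^{q(2-\delta)+4},\qquad\Theta=t^q/A.$$
Then $A=O(t^4)$, and $\Theta=O(t^3)$ by (13). Locally $F$ does not depend on $|s|$, so the step has the form
$$d=\big(t\tau,\ t^M(y-\xi-M\xi\tau),\ \mathrm ies\big),\qquad \tau,y,e\in\mathbf R.$$
Set $\tilde b=(q+2)b-q\zeta\xi$ and $R=1-\zeta+\zeta y+\tilde b\tau+\mathrm ibe$. Substitution gives
$$\frac{\psi(d)}{t^{2q+4}}=\frac{y^2}{t^4}+t^2\big(1+(q+3)\tau\big)^2+|R|^2+\frac{t^2\tau^2+|s|^2e^2}{A}+\Theta(y-\xi-M\xi\tau)^2.$$
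Comparison with $\tau=y=e=0$ shows that the minimizer has $R=O(1)$, $y=O(t^2)$ and $\tau=O(t)$. It satisfies
$$\begin{aligned}
&t^{-4}y+\operatorname{Re}(\bar\zeta R)+\Theta(y-\xi-M\xi\tau)=0,\\
&A^{-1}|s|^2e+\operatorname{Re}(\overline{\mathrm ib}\,R)=0,\\
&A^{-1}t^2\tau+(q+3)t^2\big(1+(q+3)\tau\big)+\operatorname{Re}(\overline{\tilde b}R)-M\xi\Theta(y-\xi-M\xi\tau)=0.
\end{aligned}$$
The first two equations give $y=O(t^4)$ and $e=O(A)$.

We have $\tilde b=1-\mathrm i+O(t^3)$ and $1-\zeta=-(1+\mathrm i)/q$. Hence $\operatorname{Re}(\overline{\tilde b}(1-\zeta))=O(t^3)$, and the third equation becomes
$$(A^{-1}t^2+O(1))\tau=-(q+3)t^2+O(t^3).$$
Together with the second equation, this gives
$$\tau=-(q+3)A(1+O(t)),\qquad e=\frac{A}{q|s|^2}(1+O(t)).\tag{14}$$
By the first equation, the new value of $\xi$ is $(y-M\xi\tau)/(1+\tau)^M=Y+O(A)$, where
$$Y=Y(t,\xi)=\frac{\Theta\xi-\operatorname{Re}(\bar\zeta(1-\zeta))}{t^{-4}+|\zeta|^2+\Theta}=O(t^4).$$
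So the trial point is low.

*The step from a low point.* Here $F=(t^a-t^{a-M}v,0,0)$. Put
$$E(t,\xi)=t^{q-2}\big(a-(a-M)\xi\big)^2+\lambda t^{q-2a},$$
which is $O(t^4)$ by (13). The step leaves $s$ fixed, adds $t^M(1-\xi)/(1+E)$ to $v$, and multiplies $t$ by $1+O(t^{q-2})$. The new value of $\xi$ is
$$1-(1-\xi)\frac E{1+E}+O(t^{q-2}),$$
so the trial point is high.

*Two consecutive steps.* Note that $t^{q-2}=O(tA)$. Index successive high points by $i$. They satisfy
$$t_{i+1}=t_i\big(1-(q+3)A_i(1+O(t_i))\big),\qquad\xi_{i+1}=\Phi(t_i,\xi_i)+O(t_iA_i),\tag{15}$$
where $\Phi=1-(1-Y)E(t,Y)/(1+E(t,Y))$. By the bound on the derivatives of $\log\lambda$, both $\Phi-1$ and its derivatives with respect to $(\log t,\xi)$ are $O(t^4)$.

Start with a small $t_0$, with $s_0=1$, and with a fixed point $\xi_0$ of $\Phi(t_0,\cdot)$ in $[1-t_0^3,1+t_0^3]$. Then $|\xi_1-\xi_0|=O(t_0A_0)$, and (15) gives
$$|\xi_{i+1}-\xi_i|\le Ct_i^4|\xi_i-\xi_{i-1}|+Ct_iA_i.$$
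By induction, $|\xi_{i+1}-\xi_i|=O(t_iA_i)$.

From (15) we also get $A_i^2\le Ct_i^3(t_i-t_{i+1})$, so $\sum A_i^2=O(t_0^4)$. Since $|s_{i+1}|^2=|s_i|^2(1+e_i^2)$, the modulus $|s_i|$ stays in $[1,2]$ and converges.

*Acceptance.* At a high point $f^2=t^{2q}(\xi^2+t^6+t^4|b|^2)$. By (15) and the bound on $\xi_{i+1}-\xi_i$, this value drops by at least
$$ct^{2q}A\asymp t^{q(4-\delta)+4}$$
from one high point to the next. At the low point between them, $P\le f^2=O(t^{2a})$. Since $N\ge1$, (13) shows that the step from the low point has $\bar r\ge c/t$. The step from a high point has $\bar r\ge1-O(t^{2a-2q})$. For small $t_0$ all ratios exceed $p_2$. Hence every step is accepted and $\mu$ remains equal to $\mu_{\min}$.

*Accumulation points.* Since $A_i$ is comparable to a power of $t_i$, (15) gives $t_i\to0$ and $\sum A_i=\infty$. By (14), the increments $\arctan e_i$ of $\arg s_i$ are positive, tend to zero, and have infinite sum. Every point of the circle $t=v=0$, $|s|=\lim|s_i|$ is therefore an accumulation point.

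*The case $\mu_0>\mu_{\min}$.* Choose $K$ with $4^{-K}\mu_0\le\mu_{\min}$. Take distinct points $y_0,\dots,y_{K-1}$ in $\{t<0\}$, and let $y_K$ be the starting point above. Using semialgebraic $C^2$ cutoffs with disjoint supports in $\{t<0\}$, make $F$ equal to
$$\big(a_k-b_k\langle u_k,x-y_k\rangle,\,0,\,0\big)$$
near $y_k$, where $u_k$ is the unit vector pointing to $y_{k+1}$.

The step at $y_k$ is $a_kb_k(b_k^2+\lambda_k)^{-1}u_k$. Its length is continuous in $b_k$, vanishes at $b_k=0$, and is at least $a_k/(1+\mu_0)$ at $b_k=1$. For large $a_k$ we can thus choose $b_k$ so that the step lands on $y_{k+1}$. If $a_0\gg\dots\gg a_{K-1}\gg1$, all these steps have $\bar r>p_2$. The algorithm started at $y_0$ then reaches $y_K$ with $\mu=\mu_{\min}$. The earlier residuals can only increase the later ratios, so the argument above applies. □

## 5. Conclusion

For subanalytic systems with a locally Lipschitz Jacobian, the method of [7] with $\theta>0$ needs no error bound when $\delta<3-\sqrt3$. Bounded iterates converge, starts near a solution lead to a solution, and the residual then obeys an explicit rate. For $3-\sqrt3<\delta\le2$, convergence of bounded iterates can fail for every memory length.

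We have not settled the endpoint $\delta=3-\sqrt3$ or the case $\theta=0$. The counterexample is semialgebraic but not analytic, so the threshold for analytic systems alone may be larger.
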